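# A DIMENSION-FREE LARGE-UPDATE INTERIOR-POINT ALGORITHM FOR SEMIDEFINITE OPTIMIZATION WITH LOW-RANK BACKWARD ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract:** Interior-point algorithms based on a finite kernel function raise the barrier with the matrix order $n$, so that no eigenvalue can cross it. We keep the barrier fixed and repair each crossing by a low-rank change of the data. From any strictly feasible primal-dual pair, the resulting algorithm finds an $\epsilon$-solution of a semidefinite optimization problem whose primal and dual cone constraints are both shifted by matrices of rank at most $k$. The norms of the shifts are not controlled. The algorithm takes $\mathcal O(\frac nkL^2)$ iterations, where $L$ is logarithmic in the relative accuracy and in the centrality of the starting pair. For fixed $k/n$ and $L$, this bound does not depend on the size of the problem. We also show that the factor $n/k$ is optimal among deterministic algorithms that access the constraints only through Newton systems. For large $n$ and $k$ at most a small constant times $n$, halving the duality gap of a central pair up to rank $k$ takes $\Theta(\min\{\sqrt n,n/k\})$ Newton systems. Both results also hold for linear optimization, with sparsity in place of rank.

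**Key words:** *interior-point algorithm, finite kernel function, semidefinite optimization, backward error, oracle complexity*

**Mathematics Subject Classification:** *90C22, 90C51, 90C60*

---

## 1 Introduction

We study the semidefinite optimization (SDO) problem

$$\min\{C\bullet X: A_i\bullet X=b_i,\ 1\le i\le m,\ X\succeq0\} \tag{1.1}$$

together with its dual

$$\max\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\}. \tag{1.2}$$

All matrices belong to the space $\mathbf B$ of symmetric $n\times n$ matrices with a given block-diagonal structure, and the $A_i$ are linearly independent. A single block gives the standard form of SDO. Blocks of order one give linear optimization (LO).

Bai, El Ghami and Roos [1] discovered that a large-update interior-point method (IPM) for LO can use a barrier that is finite on the boundary. El Ghami, Roos and Steihaug [8] and Cho [4] carried this over to SDO, with the iteration bound $\mathcal O(\sqrt n\log n\log\frac n\epsilon)$. In these analyses the barrier parameter $\sigma$ has order $\log n$. The barrier is then higher than any value taken by the proximity function, so not even one eigenvalue can approach the boundary [4, Lemma 4.6].

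Our question is what happens when the barrier is left low and some eigenvalues cross it. We measure the resulting error by rank.

**Definition 1.1.** A triple $(X,y,S)$ is a *$(k,\epsilon)$-solution* if it satisfies the linear equations of (1.1) and (1.2), and there are $\Delta_P,\Delta_D\in\mathbf B$, each of rank at most $k$, such that
$$X+\Delta_P\succeq0,\qquad S+\Delta_D\succeq0,\qquad (X+\Delta_P)\bullet(S+\Delta_D)\le\epsilon .$$

Such a triple solves, with duality gap at most $\epsilon$, the problem
$$\min\{(C+\Delta_D)\bullet X:\ A_i\bullet X=b_i,\ 1\le i\le m,\ X\succeq-\Delta_P\}.$$
In LO this means that at most $k$ costs and $k$ lower bounds are changed, and all other data are kept exactly. This is a backward error guarantee. It does not say that the objective value is close to the original optimum.

We prove two theorems.

* **Upper bound** (Theorem 4.4). Let $(X^0,S^0)$ be strictly feasible, let $1\le k\le n$ and $0<\epsilon\le X^0\bullet S^0$, and put
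$$\chi:=\frac{X^0\bullet S^0}{n\lambda_{\min}(X^0S^0)},\qquad L:=1+\log\chi+\log\frac{X^0\bullet S^0}{\epsilon}. \tag{1.3}$$
A large-update method based on any fixed kernel function of [4] finds a $(k,\epsilon)$-solution, with $\Delta_P,\Delta_D\succeq0$, in $\mathcal O(\frac nkL^2)$ iterations.

* **Lower bound** (Theorem 5.4). Let $n$ be large and let $k/n$ be below an absolute constant. For every block structure, a deterministic algorithm that accesses the constraints only through Newton systems needs $\Omega(\min\{\sqrt n,n/k\})$ of them to halve the gap of a central pair up to rank $k$. The algorithm may use arbitrary positive definite scalings.

Thus the dependence on $n$ in the iteration count of IPMs disappears once one percent of the eigenvalues may be corrected on each side. On the other hand, in the model of Theorem 5.4, correcting $\sqrt n$ eigenvalues saves at most a constant factor when the gap is to be halved.

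The general high-accuracy bounds known to us all grow polynomially with the problem size. Besides $\mathcal O(\sqrt n\log\frac1\epsilon)$, there are bounds of order $\sqrt m$, up to logarithmic factors, by Lee and Sidford [11] for LO and by Song and Zhang [15] for SDO. Smaller exponents are known for regression problems, see Carmon et al. [3]. The lower bounds of Todd and Ye [16] and of Deza, Nematollahi and Terlaky [7] concern specified search directions or neighborhoods of the central path.

The idea of changing the data to permit longer steps comes from the unit-capacity flow algorithms of Mądry [12] and of Cohen, Mądry, Sankowski and Vladu [5]. Jiang et al. [9] used the fact that a step of small Frobenius norm has few large eigenvalues to reduce the cost of an SDO iteration. Our lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [13].

Section 2 describes the algorithm. Section 3 collects the properties of the kernel function. Sections 4 and 5 prove the upper and the lower bound.

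Notation: $E$ is the identity matrix, and $E_{ii}$ has a single nonzero entry $1$ in position $(i,i)$. We write $M\bullet N=\mathbf{Tr}(MN)$, and $\|\cdot\|$ is the Frobenius or Euclidean norm. The positive and negative parts of a symmetric matrix are $M_+,M_-\succeq0$, so that $M=M_+-M_-$. The matrix $|M|$ consists of the absolute values of the entries of $M$. All computations are in exact real arithmetic.

## 2 Preliminaries

A real function acts on a symmetric matrix through its eigenvalues. The algorithm maintains $X,S\succ0$, a vector $y$, and matrices $\Delta_P,\Delta_D\succeq0$ such that

$$A_i\bullet(X-\Delta_P)=b_i,\ 1\le i\le m,\qquad \sum_{i=1}^m y_iA_i+S-\Delta_D=C. \tag{2.1}$$

For $\mu>0$ we use the Nesterov–Todd scaling [14]:
$$P:=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2},\quad D:=P^{1/2},\quad V:=\tfrac1{\sqrt\mu}D^{-1}XD^{-1}=\tfrac1{\sqrt\mu}DSD .$$
The eigenvalues of $V^2$ are those of $XS/\mu$. The matrices $D$ and $V$ always refer to the current $X$, $S$ and $\mu$.

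Put $\bar A_i:=DA_iD/\sqrt\mu$. For $G\in\mathbf B$, the Newton system is

$$\bar A_i\bullet D_X=0,\ 1\le i\le m,\qquad \sum_{i=1}^m\Delta y_i\bar A_i+D_S=0,\qquad D_X+D_S=-G. \tag{2.2}$$

It has a unique solution. Since $D_X\bullet D_S=0$,

$$\|D_X\|^2+\|D_S\|^2=\|G\|^2. \tag{2.3}$$

The step size $\alpha$ will not shrink with $n$, so a step may leave the cone. We use two operations.

**Step($G$).** Solve (2.2) and put
$$N_X:=(\tfrac12V+\alpha D_X)_-,\qquad N_S:=(\tfrac12V+\alpha D_S)_- .$$
Then update $y:=y+\alpha\Delta y$ and, simultaneously,
$$\begin{aligned}
X&:=\sqrt\mu\,D(V+\alpha D_X+N_X)D, & \Delta_P&:=\Delta_P+\sqrt\mu\,DN_XD,\\
S&:=\sqrt\mu\,D^{-1}(V+\alpha D_S+N_S)D^{-1}, & \Delta_D&:=\Delta_D+\sqrt\mu\,D^{-1}N_SD^{-1}.
\end{aligned}$$

**Lift.** Let $N:=\ell(V)$, where $\ell(t):=1-t$ for $t<\frac14$ and $\ell(t):=0$ otherwise. Add $\sqrt\mu\,DND$ to $X$ and to $\Delta_P$. Add $\sqrt\mu\,D^{-1}ND^{-1}$ to $S$ and to $\Delta_D$.

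Both operations preserve (2.1) and the block structure. Lift leaves $D$ unchanged and replaces each eigenvalue of $V$ below $\frac14$ by $1$. The functions $\psi$ and $\Psi$ are defined in Section 3.

---

**Primal-Dual Algorithm with Low-Rank Corrections**

---

```
Input:
  an accuracy parameter ε > 0;
  a fixed barrier update parameter θ, 0 < θ < 1;
  a step size α > 0;
  a strictly feasible (X⁰, y⁰, S⁰).
begin
  (X, y, S) := (X⁰, y⁰, S⁰);  Δ_P := 0;  Δ_D := 0;  μ := λ_min(X⁰S⁰);
  while Ψ(V) > n do                          (centering iteration)
    Step(−E);  μ := (1 + α/2)² μ;  Lift;
  while 6nμ > ε do                           (outer iteration)
  begin
    μ := (1 − θ)μ;
    while Ψ(V) > n do                        (inner iteration)
      Step(ψ′(V));  Lift;
  end
  return (X − Δ_P, y, S − Δ_D)
end
```

---

Initially $V\succeq E$. After Lift we have $V\succeq\frac14E$, and decreasing $\mu$ increases $V$. Hence $V\succeq\frac14E$ at every call of Step.

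## 3 Kernel Functions

We use the finite kernel function of [1],

$$\psi(t):=\frac{t^2-1}2+\frac{e^{\sigma(1-t)}-1}{\sigma},\qquad t\ge0, \tag{3.1}$$

with a *fixed* $\sigma\ge1$. The kernel of [4] with parameters $(q,\sigma)$ is $\log q$ times the function (3.1) with parameter $\sigma\log q$. After rescaling the step size and the threshold, (3.1) therefore covers that whole family.

From $\psi(1)=\psi'(1)=0$ and $\psi''\ge1$ we get

$$\tfrac12(t-1)^2\le\psi(t)\le\tfrac12\psi'(t)^2. \tag{3.2}$$

Moreover, $\psi(t)\le\frac12t^2+e^\sigma$ for $t\ge0$, and $\psi(t)\le\frac12t^2$ for $t\ge1$.

To count the corrections we need a second kernel, which detects only small eigenvalues:
$$\phi(t):=\max\{\tfrac12-t,\,0\}^2 .$$
Put $\Psi(V):=\mathbf{Tr}\,\psi(V)$, $\Phi(V):=\mathbf{Tr}\,\phi(V)$ and $\kappa:=8\sigma e^\sigma$. We call a differentiable function $f$ *regular* if, on $[\frac18,\infty)$, its derivative is $\kappa$-Lipschitz and satisfies $-\kappa t\le f'(t)\le t$.

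**Lemma 3.1.** *For $\beta\ge1$, the functions $\psi(t/\beta)$ and $\phi(t/\beta)$ are convex and regular. Also $\phi'(t)\psi'(t)\ge0$ for $t\ge0$.*

*Proof.* The derivatives of the two functions are nondecreasing. They have Lipschitz constants at most $1+\sigma e^\sigma$ and $2$, and their values lie in $[-e^\sigma,t]$ and $[-1,0]$, respectively. For $t\ge\frac18$ we have $\kappa t\ge e^\sigma$. Finally, $\phi'(t)\ne0$ only for $t<\frac12$, where both $\phi'$ and $\psi'$ are negative. □

For small $\sigma$, the exponential convexity used in [4, Lemma 4.5] is not available on the range we need. The next lemma replaces it.

**Lemma 3.2.** *Let $V,\bar X,\bar S\succeq\frac18E$, and let $v_1^+,\dots,v_n^+$ be the square roots of the eigenvalues of $\bar X\bar S$. If $f$ is regular, then*
$$\sum_{i=1}^n f(v_i^+)\le\mathbf{Tr}f(V)+f'(V)\bullet\Big(\frac{\bar X+\bar S}2-V\Big)+\frac\kappa4\big(\|\bar X-V\|^2+\|\bar S-V\|^2\big).$$

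*Proof.* Put $W:=\frac12(\bar X+\bar S)$ and $Q:=\frac12(\bar X-\bar S)$. Order the $v_i^+$ and the eigenvalues $w_i$ of $W$ decreasingly.

Bhatia and Kittaneh [2] proved that the ordered singular values of square matrices satisfy $2s_i(M^TN)\le s_i(MM^T+NN^T)$. Taking $M=\bar X^{1/2}$ and $N=\bar S^{1/2}$ gives $v_i^+\le w_i$. Also $v_i^+\ge\frac18$. Integrating $-f'(t)\le\kappa t$ from $v_i^+$ to $w_i$, we get
$$\sum_i f(v_i^+)-\mathbf{Tr}f(W)\le\frac\kappa2\big(\|W\|^2-\bar X\bullet\bar S\big)=\frac\kappa2\|Q\|^2 .$$

For $v,w\ge\frac18$ we have $f(w)\le f(v)+f'(v)(w-v)+\frac\kappa2(w-v)^2$. Sum this over all pairs of eigenvalues of $V$ and $W$, weighted by the squared inner products of the corresponding orthonormal eigenvectors. The result is
$$\mathbf{Tr}f(W)\le\mathbf{Tr}f(V)+f'(V)\bullet(W-V)+\frac\kappa2\|W-V\|^2 .$$
It remains to use $\|W-V\|^2+\|Q\|^2=\frac12(\|\bar X-V\|^2+\|\bar S-V\|^2)$. □

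## 4 Complexity Results

Throughout this section $0<\alpha\le1/(2\kappa)$, and the constants in $\mathcal O(\cdot)$ depend only on $\sigma$ and $\theta$. The analysis rests on a comparison of orders: a step makes progress of order $\alpha$, while it causes corrections of order $\alpha^2$.

**Lemma 4.1.** *Let $V\succeq\frac14E$. Then Step($G$) produces positive definite iterates, and $N_X$ and $N_S$ have rank at most $64\alpha^2\|G\|^2$. If $V_{\rm new}$ is the new scaled matrix for the same $\mu$, then every regular $f$ satisfies*

$$\mathbf{Tr}f(V_{\rm new})\le\mathbf{Tr}f(V)-\frac\alpha2f'(V)\bullet G+\frac\kappa2\alpha^2\|G\|^2. \tag{4.1}$$

*Proof.* Put
$$\bar X:=V+\alpha D_X+N_X=\tfrac12V+(\tfrac12V+\alpha D_X)_+\succeq\tfrac18E .$$
The rank of $N_X$ is at most the number of eigenvalues of $\alpha D_X$ below $-\frac18$, and hence at most $64\alpha^2\|D_X\|^2$.

The map $M\mapsto M_+$ is the projection onto a convex cone, so it is nonexpansive. This gives $\|\bar X-V\|\le\alpha\|D_X\|$. From $(\frac12V+\alpha D_X)\bullet N_X=-\|N_X\|^2$ we get
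$$V\bullet N_X=-2\|N_X\|^2-2\alpha D_X\bullet N_X\le\tfrac12\alpha^2\|D_X\|^2 .$$
Since $f'(V)\preceq V$ and $N_X\succeq0$, the same bound holds for $f'(V)\bullet N_X$.

The analogous statements hold for $N_S$ and $\bar S:=V+\alpha D_S+N_S$. The eigenvalues of $V_{\rm new}^2$ are those of $\bar X\bar S$, and
$$\tfrac12(\bar X+\bar S)-V=-\tfrac\alpha2G+\tfrac12(N_X+N_S).$$
Lemma 3.2 and (2.3) now give (4.1), because $\frac14+\frac\kappa4\le\frac\kappa2$. □

**Lemma 4.2.** *Let $V$ be the scaled matrix at the start of a centering or inner iteration, and let $\tilde V$ be the one just before its Lift. Then*

$$\Phi(\tilde V)\le\Phi(V)+\tfrac\kappa2\alpha^2\|G\|^2. \tag{4.2}$$

*In an inner iteration,*

$$\Psi(\tilde V)\le\Psi(V)-\tfrac\alpha4\|G\|^2\le(1-\tfrac\alpha2)\Psi(V). \tag{4.3}$$

*In a centering iteration with $\Psi(V)>n$, we have $\Psi(\tilde V)\le(1-\frac\alpha8)\Psi(V)$.*

*Proof.* In an inner iteration $G=\psi'(V)$. Taking $f=\phi$ in (4.1) and using $\phi'\psi'\ge0$ gives (4.2). Taking $f=\psi$ and using $\kappa\alpha\le\frac12$ and (3.2) gives (4.3).

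In a centering iteration $G=-E$ and $\tilde V=V_{\rm new}/\beta$, where $\beta:=1+\frac\alpha2$. Let $h$ be $\psi$ or $\phi$, and put $f(t):=h(t/\beta)$. By convexity and $h(1)=0$,
$$f(t)+\tfrac\alpha2f'(t)\le f\big(t+\tfrac\alpha2\big)=h\Big(\frac{t+\alpha/2}{\beta}\Big)\le\frac{h(t)}\beta .$$
So (4.1) yields
$$\mathbf{Tr}\,h(\tilde V)\le\beta^{-1}\mathbf{Tr}\,h(V)+\tfrac\kappa2\alpha^2n .$$
For $h=\phi$ this implies (4.2). For $h=\psi$, use $\beta^{-1}\le1-\frac38\alpha$ and $\frac\kappa2\alpha^2n\le\frac\alpha4\Psi(V)$. □

**Lemma 4.3.** *At any stage of the algorithm, let $\mathcal E$ be the sum of $\alpha^2\|G\|^2$ over the steps taken so far. Then $\Delta_P$ and $\Delta_D$ have rank at most $(64+8\kappa)\mathcal E$.*

*Proof.* By Lemma 4.1, the steps contribute at most $64\mathcal E$ to each rank.

Initially $\Phi=0$, and decreasing $\mu$ does not increase $\Phi$. By (4.2), the total increase of $\Phi$ is at most $\frac\kappa2\mathcal E$. Each lifted eigenvalue decreases $\Phi$ by at least $\phi(\frac14)=\frac1{16}$. Since $\Phi\ge0$, at most $8\kappa\mathcal E$ eigenvalues are lifted, and each adds at most one to each rank. □

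**Theorem 4.4.** *Fix $\sigma\ge1$ and $0<\theta<1$. There is a constant $c=c(\sigma,\theta)>0$ with the following property. Let $(X^0,y^0,S^0)$ be strictly feasible, let $1\le k\le n$ and $0<\epsilon\le X^0\bullet S^0$, and let $L$ be as in (1.3). With $\alpha:=ck/(nL)$, the algorithm returns a $(k,\epsilon)$-solution, with $\Delta_P,\Delta_D\succeq0$, after solving*
$$\mathcal O\Big(\frac nk\,L^2\Big)$$
*systems (2.2).*

*Proof.* Lift does not increase $\Psi$, so Lemma 4.2 bounds $\Psi$ after complete iterations.

Initially $V\succeq E$, so $\Psi(V)\le\frac12\|V\|^2=\frac12n\chi$. There are therefore at most $\lceil8\alpha^{-1}\log\chi\rceil$ centering iterations. They contribute $\mathcal O(\alpha nL)$ to $\mathcal E$. Each multiplies $\mu$ by at most $e^\alpha$, so afterwards $n\mu\le e\chi^8\,X^0\bullet S^0$. Hence there are $\mathcal O(L)$ outer iterations.

Before and after each outer iteration we have $\Psi(V)\le n$. By (3.2) this gives $\|V-E\|^2\le2n$, and so $\|V\|^2\le6n$. Right after the update of $\mu$,
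$$\Psi(V)\le\Psi_0:=\Big(\frac3{1-\theta}+e^\sigma\Big)n .$$
By (4.3), an outer iteration contains at most $\lceil2\alpha^{-1}\log(\Psi_0/n)\rceil$ inner iterations, and these contribute at most $4\alpha\Psi_0$ to $\mathcal E$.

In total there are $\mathcal O(L/\alpha)$ steps, and $\mathcal E=\mathcal O(\alpha nL)=\mathcal O(ck)$. For small enough $c$ we have $\alpha\le1/(2\kappa)$, and Lemma 4.3 bounds both ranks by $k$. At termination $X\bullet S=\mu\|V\|^2\le6n\mu\le\epsilon$. By (2.1), the returned triple is a $(k,\epsilon)$-solution. □

The centering iterations alone give an approximate theorem of the alternative, for which no starting point has to be supplied.

**Corollary 4.5.** *Let $\mathcal M$ be a subspace of $\mathbf B$, and let $0<\eta,\gamma\le\frac12$. With $\mathcal O(\eta^{-1}\log^2\frac1\gamma)$ Newton systems one can find $U\in\mathcal M^\perp$ and $W\in\mathcal M$ such that each of*
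$$U+\gamma E,\qquad W+\gamma E,\qquad U+W-E$$
*has at most $\eta n$ negative eigenvalues.*

*Proof.* Let the $A_i$ be a basis of $\mathcal M$, and put $C:=E$ and $b_i:=\mathbf{Tr}A_i$. Start from $X=S=E$ and $\mu=1$, and perform centering iterations until $\mu\ge16/\gamma^2$. This takes $\mathcal O(\alpha^{-1}\log\frac1\gamma)$ steps.

Lemma 4.3 applies, since (4.2) does not require $\Psi(V)>n$. If $\alpha$ is a small multiple of $\eta/\log\frac1\gamma$, both ranks are at most $\eta n/2$.

At the end $V\succeq\frac14E$, so $S\succeq\frac\mu{16}X^{-1}$ and $X+S\succeq\frac12\sqrt\mu\,E\succeq\frac2\gamma E$. Take $U:=\gamma(X-\Delta_P-E)$ and $W:=\gamma(S-\Delta_D-E)$. □

**Remark 4.6.** For LO, Theorem 4.4 gives $Ax=b$ and $A^Ty+s=c$ exactly. Outside a set of at most $2k$ indices we have $x_i,s_i>0$, and these products $x_is_i$ sum to at most $\epsilon$. An iteration consists of one linear system, coordinatewise operations and sums. By [6] it has depth $\mathcal O(\log^2n)$ on polynomially many processors, if real operations, including square roots and exponentials, have unit cost. The whole computation thus has polylogarithmic depth whenever $n/k$ and $L$ are polylogarithmic in $n$.

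## 5 Lower Complexity Bound

Let $\mathcal M\subseteq\mathbf B$ be the span of the $A_i$, and take $C=E$ and $b_i=\mathbf{Tr}A_i$. The linear equations become

$$X\in E+\mathcal M^\perp,\qquad S\in E+\mathcal M. \tag{5.1}$$

The pair $(E,E)$ is central and has gap $n$. We omit $y$, which is determined by $S$.

A *Newton query* consists of a self-adjoint positive definite operator $\mathcal H$ on $\mathbf B$ and a matrix $R\in\mathbf B$. Its answer is the unique pair with
$$U\in\mathcal M^\perp,\qquad W\in\mathcal M,\qquad U+\mathcal HW=R .$$
Equivalently, $W$ minimizes $\frac12W\bullet\mathcal HW-R\bullet W$ over $\mathcal M$. System (2.2) is the query with $\mathcal HW=PWP$ and $R=-\sqrt\mu\,DGD$.

An algorithm in this section knows $\mathbf B$ and $k$, and learns about $\mathcal M$ only through Newton queries. It may choose them adaptively, and its other computations are unrestricted.

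We construct an adversary that answers each query with matrices having large diagonal entries of many magnitudes. It then removes the corresponding indices from play, so that later queries cannot repair those entries.

For $F\subseteq\{1,\dots,n\}$, let $\mathbf B_F$ consist of the matrices of $\mathbf B$ supported on $F\times F$. Let $J,J'\subseteq F$ be disjoint, and put $F':=F\setminus(J\cup J')$. There is an orthogonal decomposition
$$\mathbf B_F=\mathbf B_{F'}\oplus\mathcal J\oplus\mathcal J',$$
where $\mathcal J'$ carries the entries with an index in $J'$, and $\mathcal J$ carries the remaining entries with an index in $J$. Orthogonal complements are taken within $\mathbf B_F$ or $\mathbf B_{F'}$, as appropriate.

**Lemma 5.1.** *Let $U,W\in\mathbf B_F$ be orthogonal. Suppose that $U$ has a nonzero component in $\mathcal J$ and that $W$ has a nonzero component in $\mathcal J'$. For a subspace $\mathcal N\subseteq\mathbf B_{F'}$ define*

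$$\mathcal M(\mathcal N):=\mathbf RW+\big((\mathcal N\oplus\mathcal J)\cap U^\perp\big). \tag{5.2}$$

*Then*

$$\mathcal M(\mathcal N)^\perp=\mathbf RU+\big((\mathcal N^\perp\oplus\mathcal J')\cap W^\perp\big). \tag{5.3}$$

*Moreover, each query to $\mathcal M(\mathcal N)$ can be answered by means of one query to $\mathcal N$, by rules that do not depend on $\mathcal N$.*

*Proof.* The right-hand sides of (5.2) and (5.3) are orthogonal to each other. Their dimensions are $\dim\mathcal N+\dim\mathcal J$ and $\dim\mathcal N^\perp+\dim\mathcal J'$, which sum to $\dim\mathbf B_F$. This proves (5.3).

Let $U_{\mathcal J}$ be the component of $U$ in $\mathcal J$. For $Z\in\mathbf B_{F'}$ put $\iota Z:=Z-(U\bullet Z)\,U_{\mathcal J}/\|U_{\mathcal J}\|^2$. Then $\mathcal M(\mathcal N)=\mathcal M(0)+\iota\mathcal N$.

If $\iota Z\in\mathcal M(0)$, then comparing components first in $\mathcal J'$ and then in $\mathbf B_{F'}$ gives $Z=0$. Hence minimizing the quadratic function of a query over $\iota Z+\mathcal M(0)$ leaves a strictly convex quadratic function of $Z\in\mathbf B_{F'}$. This function does not depend on $\mathcal N$, and its minimization over $\mathcal N$ is one Newton query. □

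Consider now a query $(\mathcal H,R)$ on $\mathbf B_F$ with $R\ne0$. For $\lambda>0$ let
$$\Pi:=\mathcal H(\lambda+\mathcal H)^{-1},\qquad \pi_i:=E_{ii}\bullet\Pi E_{ii}\in(0,1),\quad i\in F .$$
By continuity we can choose $\lambda$ so that the $\pi_i$ have average $\frac12$. Let $Y$ be the positive multiple of $(\lambda+\mathcal H)^{-1}R$ with $\|Y\|=\sqrt n$.

**Lemma 5.2.** *There is $Y'\in\mathbf B_F$ with $\|Y'\|=4\sqrt n$ and the following property. For every $\Xi\in\mathbf B_F$ with $\|\Xi\|\le\sqrt n/4$, there is $\beta\in[0,1]$ such that*

$$U:=Y+\Pi(\beta Y'+\Xi),\qquad W:=Y-(1-\Pi)(\beta Y'+\Xi) \tag{5.4}$$

*are orthogonal. They satisfy $\|U\|,\|W\|\le6\sqrt n$, and $\lambda U+\mathcal HW$ is a positive multiple of $R$.*

*Proof.* The norm bounds are immediate. Since $\lambda\Pi=\mathcal H(1-\Pi)$, we have $\lambda U+\mathcal HW=(\lambda+\mathcal H)Y$.

On an eigenspace of $\Pi$ with eigenvalue $p$, let $Y'$ equal $-4Y$ if $p\ge\frac12$, and $4Y$ otherwise. First let $\Xi=0$. For $\beta=0$ we have $U\bullet W=n$. For $\beta=1$, the squared norm of each component of $Y$ is multiplied by $(4p-3)^2-4$ or by $(4p-1)^2-4$, respectively. These factors are at most $-3$, so $U\bullet W\le-3n$.

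Adding $\Xi$ changes $U\bullet W$ by at most $(\frac12+\frac1{16})n$ when $\beta=0$, and by at most $(\frac52+\frac1{16})n$ when $\beta=1$. The two signs remain opposite, and the intermediate value theorem gives $\beta$. □

We make no attempt to optimize constants. Let $\Lambda:=10^9$ and $c_0:=10^{-21}$. Assume $n\ge c_0^{-2}$ and $1\le k\le c_0n$, and put
$$T:=\big\lfloor c_0\min\{\sqrt n,n/k\}\big\rfloor\ge1,\qquad r:=\lfloor4k/T\rfloor+1 .$$
Then

$$rT>4k,\qquad rT^2\le5c_0n\le\frac n{112\Lambda^2}. \tag{5.5}$$

**The adversary.** Start with $F_0:=\{1,\dots,n\}$. In round $t=1,\dots,T$, apply Lemma 5.1 $t-1$ times to translate the $t$-th query into a query on $\mathbf B_F$, where $F=F_{t-1}$. If its right-hand side is zero, its answer is zero for every subspace. In that case the round is played with an arbitrary nonzero right-hand side.

Each round will remove $8rT$ indices, so $|F|\ge0.99n$ throughout. At least a third of the indices in $F$ have $\pi_i\ge\frac14$, and at least a third have $1-\pi_i\ge\frac14$. Choose two disjoint pools of $\lceil n/8\rceil$ indices, the first of the former kind and the second of the latter.

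In each pool, place $4rT$ *marks* at distinct indices. For each *level* $j=1,\dots,2T$, there are $r$ marks of value $\Lambda T/j$ and $r$ marks of value $-\Lambda T/j$. Let $J_t$ and $J_t'$ be the marked indices in the first and second pool, and let $\xi_i$ be the value at index $i$.

Put $\Xi:=\sum_i\xi_iE_{ii}$. By (5.5), $\|\Xi\|^2\le7r\Lambda^2T^2\le n/16$. Let $U_t,W_t$ be given by (5.4), and answer with their appropriate positive multiples. Finally put $F_t:=F_{t-1}\setminus(J_t\cup J_t')$.

We write $J_*:=\bigcup_tJ_t$ and $J'_*:=\bigcup_tJ'_t$.

**Lemma 5.3.** *Against any deterministic algorithm, the marks can be placed so that Lemma 5.1 applies in all $T$ rounds and the following holds. For every nonzero $c\in\mathbf R^T$, the principal submatrix of $\sum_tc_tU_t$ on $J_*$ has more than $k$ eigenvalues that are at most $-\Lambda\|c\|_1/16$. The same holds for $\sum_tc_tW_t$ on $J'_*$.*

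*Proof.* Place the marks uniformly at random. Given the earlier rounds and the positions of any other marks of its round, a mark is uniformly distributed over at least $n/10$ indices. So if a matrix $H$ is determined by that information, the position $i$ of the mark satisfies

$$\Pr\big[\|\text{row }i\text{ of }H\|>a\big]\le\frac{10\|H\|^2}{na^2}. \tag{5.6}$$

We give the definitions for $J_t$ and $U_t$. For $J'_t$ and $W_t$, replace $\Pi$ by $1-\Pi$, $\pi_i$ by $1-\pi_i$, and $\Xi$ by $-\Xi$.

*Step 1: interference within a round.* Call the mark at $i\in J_t$ *spoiled* if at least one of the following holds:

(a) row $i$ of $|Y|+|\Pi Y'|+|\Pi(\Xi-\xi_iE_{ii})|$ has norm greater than $|\xi_i|/100$;

(b) $\sum_{i'\in J_t\setminus\{i\}}(\Pi E_{ii})_{ii'}^2>10^{-4}$.

Let the mark have level $j$. The matrix in (a) is determined by the other marks and has norm at most $6\sqrt n$. By (5.6), event (a) has probability at most $3.6\cdot10^6j^2/(\Lambda T)^2$. Given $i$, the sum in (b) has expectation at most $40rT/n$, because $\|\Pi E_{ii}\|\le1$. By (5.5), event (b) has probability at most $3600/(\Lambda^2T)$. Since $j\le2T$, the mark is spoiled with probability at most $10^7j/(\Lambda^2T)$.

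Call a round *good* if the sum of $1/j$ over its spoiled marks, in both pools, is at most $r/4$. This sum has expectation at most $8\cdot10^7r/\Lambda^2\le r/8$. Given the past, a round is therefore good with probability at least $\frac12$.

For an unspoiled $i\in J_t$, (5.4) gives

$$\sum_{i'\in J_t}(U_t-\pi_i\xi_iE_{ii})_{ii'}^2\le(\xi_i/50)^2 . \tag{5.7}$$

In particular $(U_t)_{ii}\ne0$. A good round has unspoiled marks of level one in both pools, so Lemma 5.1 applies to it. We stop the process if a round is not good. With probability at least $2^{-T}$, all rounds are good.

*Step 2: interference from earlier rounds.* Let $\nu$ be a vector of $T$ nonnegative integers with $T\le\|\nu\|_1\le2T$. There are at most $\binom{3T}T\le8^T$ such vectors. Call a mark at $i\in J_t$ of level at most $\nu_t$ *$\nu$-masked* if row $i$ of
$$\sum_{l<t}(\nu_l+1)|U_l|$$
has norm greater than $\Lambda T/100$. This matrix has norm at most $18T\sqrt n$. By (5.6), given all previously placed marks, the mark is $\nu$-masked with probability at most $10^{-10}$.

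There are at most $2r\|\nu\|_1$ marks under consideration. The probability that at least $r\|\nu\|_1/4$ of them are $\nu$-masked is at most
$$2^{2r\|\nu\|_1}\cdot10^{-10r\|\nu\|_1/4}\le64^{-T}.$$
Summing over all $\nu$ and both pools gives at most $2\cdot8^{-T}<2^{-T}$. So there is a placement for which all rounds are good and, for every $\nu$, each of $J_*$ and $J'_*$ contains fewer than $r\|\nu\|_1/4$ $\nu$-masked marks. Fix such a placement.

*Step 3: counting eigenvalues.* Scale $c$ so that $\|c\|_1=2T$, and let $\nu_t:=\lfloor|c_t|\rfloor$. Let $I$ consist of the indices $i\in J_t$, over all $t$, whose mark

* has level at most $\nu_t$,
* satisfies $c_t\xi_i<0$, and
* is neither spoiled nor $\nu$-masked.

The first two conditions select $r\|\nu\|_1$ marks. Round $t$ has at most $r\nu_t/4$ spoiled marks of level at most $\nu_t$. Hence $|I|\ge r\|\nu\|_1/2\ge rT/2>2k$.

For $i\in I\cap J_t$ put $d_i:=|c_t\xi_i|$, so that $d_i\ge\Lambda T$. Let $\Gamma:=\mathrm{diag}(d_i)$, and let $Z$ be the principal submatrix of $\sum_lc_lU_l$ on $I$. Define a symmetric matrix $Z''$ on $I$ by
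$$Z''_{ii'}:=\sum_{l<t'}c_l(U_l)_{ii'},\qquad i\in J_t,\ i'\in J_{t'},\ t\le t' .$$
If $l>t$, then $U_l$ vanishes in the rows of $J_t$. Therefore
$$Z=-\mathrm{diag}(\pi_id_i)+Z'+Z'',$$
where $Z'$ is supported on pairs of indices from the same round. By (5.7), row $i$ of $Z'$ has norm at most $d_i/50$.

We bound $Z'$ using $2/(d_id_{i'})\le d_i^{-2}+d_{i'}^{-2}$. We bound $Z''$ by charging each entry to the row of its later index, which is not $\nu$-masked. This gives
$$\|\Gamma^{-1/2}Z'\Gamma^{-1/2}\|^2\le\frac{|I|}{2500},\qquad\|\Gamma^{-1/2}Z''\Gamma^{-1/2}\|^2\le\frac{2|I|}{10^4}.$$
So $\Gamma^{-1/2}(Z'+Z'')\Gamma^{-1/2}$ has norm at most $\sqrt{|I|}/25$, and fewer than $|I|/2$ of its eigenvalues exceed $\frac18$. Since $\pi_i\ge\frac14$, there is a subspace of dimension greater than $k$ on which
$$w^TZw\le-\tfrac18w^T\Gamma w\le-\tfrac18\Lambda T\|w\|^2=-\tfrac1{16}\Lambda\|c\|_1\|w\|^2 .$$
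The minimax principle completes the proof. □

**Theorem 5.4.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathbf B$ have any block structure, and let $n\ge c_0^{-2}$ and $1\le k\le c_0n$. Suppose that a deterministic algorithm accesses $\mathcal M$ only through Newton queries and returns a $(k,n/2)$-solution of (5.1) for every subspace $\mathcal M\subseteq\mathbf B$. Then for some $\mathcal M$ it makes more than*
$$c_0\min\{\sqrt n,\ n/k\}$$
*queries. This holds even when $\Delta_P$ and $\Delta_D$ may be indefinite.*

*Proof.* Suppose that $T$ queries always suffice. By adding queries, we may assume that exactly $T$ are made. Play the adversary of Lemma 5.3.

For any subspace $\mathcal M_T\subseteq\mathbf B_{F_T}$, define $\mathcal M_{t-1}:=\mathcal M(\mathcal M_t)$ by (5.2), with the data of round $t$. By Lemma 5.1, all answers are correct for $\mathcal M_0$. Hence the output $(X,S)$ does not depend on $\mathcal M_T$, and it is a $(k,n/2)$-solution for each choice of $\mathcal M_T$.

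Choose $\mathcal M_T=\mathbf B_{F_T}$. Repeated use of (5.3) gives
$$X=E+\sum_tc_tU_t+Z,$$
where every nonzero entry of $Z$ has an index in $J'_*$. In particular, the principal submatrices of $Z$ on $J_*$ and on $F_T$ vanish.

Since $X+\Delta_P\succeq0$ and $\Delta_P$ has rank at most $k$, the matrix $X$ has at most $k$ negative eigenvalues. So does each of its principal submatrices. Lemma 5.3 now forces $\|c\|_1\le16/\Lambda$, and therefore $\|\sum_tc_tU_t\|\le10^{-7}\sqrt n$.

It follows that the principal submatrix of $X$ on $F_T$ has at most $10^{-12}n$ eigenvalues below $0.9$. By interlacing, $X+\Delta_P$ has at least
$$0.99n-10^{-12}n-k\ge0.98n$$
eigenvalues that are at least $0.9$. Choosing $\mathcal M_T=0$ and using (5.2), we get the same conclusion for $S+\Delta_D$.

Thus $X+\Delta_P\succeq0.9Q_1$ and $S+\Delta_D\succeq0.9Q_2$, where $Q_1,Q_2$ are orthogonal projectors of rank at least $0.98n$. Consequently
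$$(X+\Delta_P)\bullet(S+\Delta_D)\ge0.81\,Q_1\bullet Q_2\ge0.81\cdot0.96\,n>n/2,$$
a contradiction. □

**Remark 5.5.** For (5.1) with $\epsilon=n/2$ we have $L=1+\log2$, so Theorem 4.4 uses $\mathcal O(n/k)$ queries. The short-step Nesterov–Todd method halves the gap of a central pair with $\mathcal O(\sqrt n)$ queries and no corrections [10]. In the range of Theorem 5.4, the deterministic query complexity of halving the gap up to rank $k$ is therefore
$$\Theta\big(\min\{\sqrt n,\ n/k\}\big),$$
both for SDO and for LO. We have not determined whether the factor $L^2$ in Theorem 4.4 can be reduced, and Theorem 5.4 makes no claim about randomized algorithms.
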